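# A Sharp Limit to Global Optimality in Regularized Sequential Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential transformation of Ye et al. turns a cooperative multi-agent task into a single-agent one, and thereby inherits single-agent optimality guarantees. Its practical form, T-PPO, adds an entropy bonus of weight $\alpha$ and a KL penalty of weight $\beta$ that ties the sequential policy to decentralized policies. We ask how large this penalty can be before the guarantee is lost. With $n$ agents and tabular policies, the answer is exactly $\beta=\alpha/(n-1)$. Up to this threshold, every stationary point is globally optimal and the objective can be maximized in polynomial time. Beyond it, stationarity only guarantees coordination among $1+\lfloor\alpha/\beta\rfloor$ agents, and there can be exponentially many local optima. Our main result shows that changing the optimizer cannot help. Under Gap-ETH, for every fixed $\beta>\alpha/(n-1)$, no polynomial-time algorithm estimates the regularized value of an explicitly given matrix game with $m$ actions per agent within $o(\log m)$. The largest payoff is already within $O(\log m)$. The proof rests on a dimension-free stability bound for a Gaussian coordination game. It also shows, under the same hypothesis, that for all fixed $1<p<q<\infty$ the $p\to q$ norm of a nonnegative matrix cannot be efficiently approximated within any subpolynomial factor, a case left open by Bhaskara and Vijayaraghavan.

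## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents are usually trained together and deployed separately. Many algorithms therefore optimize a product of individual policies. Ye et al. (2022) showed that this restriction creates local optima even in matrix games, because leaving a bad convention requires several agents to move at once.

Their remedy is to let each agent observe the actions of its predecessors during training. The resulting policy is that of a single agent in a transformed MDP, and it is distilled into decentralized policies for deployment. Their algorithm, T-PPO, also discourages reliance on the extra information. It penalizes the KL divergence between each agent's sequential policy and a second policy, or *head*, that does not see the predecessors. Later methods such as AgentMixer (Li et al., 2024) and MAGPO (Li et al., 2025) likewise keep a correlated policy close to a decentralized one.

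The optimality theorem of Ye et al. does not cover this penalty. The omission matters, because one head is shared by many states of the transformed MDP, so the penalized problem is no longer an MDP. Does global optimality survive the penalty? If it does not, could a better transformation restore it?

We answer both questions. Section 3 shows that the ratio of the two regularization weights determines exactly how many agents can be relied on to move together. Section 4 shows that one further agent makes the objective hard to approximate, assuming Gap-ETH. This holds even though the whole payoff table is part of the input, so that the unregularized game is solved by reading it once.

## 2 Preliminaries & Related Work

### 2.1 RL Models

A multi-agent MDP (MMDP) has $n\ge2$ agents, a finite state space $\mathcal S$, an action set $\mathcal A$ of size $m$ for each agent, a shared reward $r$, a transition kernel, an initial distribution and a discount $\gamma\in[0,1)$. We discard states that have zero discounted occupancy under every policy. The expected discounted return is $\mathcal J$. A *matrix game* is an MMDP with one state and $\gamma=0$.

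A policy on the sequential transformation consists of conditionals $\pi_i(a_i\mid s,a_{<i})$, whose product is a joint policy $\pi(\boldsymbol a\mid s)$. The heads are distributions $q_i(a_i\mid s)$. Both are tabular and strictly positive, as under a softmax parameterization, unless we say otherwise. The conditionals are then smooth coordinates for the joint policy.

### 2.2 The Regularized Objective

Fix $\alpha,\beta>0$. By the chain rule, the agents' entropy bonuses and KL penalties add up to

$$
F(\pi,q)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Big[r_t+\alpha H\big(\pi(\cdot\mid s_t)\big)-\beta\,\mathrm{KL}\Big(\pi(\cdot\mid s_t)\,\Big\|\,\prod_i q_i(\cdot\mid s_t)\Big)\Big].\tag{1}
$$

Ye et al. do not state the direction of the divergence in their regularizer. We use the direction of their distillation loss. Set

$$
\tau=\alpha+\beta,\qquad \lambda=\beta/\tau,\qquad \kappa=\lfloor1/\lambda\rfloor=1+\lfloor\alpha/\beta\rfloor .
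$$

The conditions $(n-1)\beta\le\alpha$, $n\lambda\le1$ and $n\le\kappa$ are equivalent.

For a positive table $K$, exponents $\lambda_i\in(0,1)$ and a joint distribution $P$ with marginals $P_i$, define

$$
\varphi_K(P)=\mathbb E_P\log K+H(P)-\sum_i\lambda_iH(P_i),\qquad
G_K(q)=\log\sum_{\boldsymbol a}K(\boldsymbol a)\prod_iq_i(a_i)^{\lambda_i}.
$$

Let $\pi_q$ be the distribution proportional to $K\prod_iq_i^{\lambda_i}$. Expanding the divergences gives

$$
\Psi_K(P,q):=G_K(q)-\mathrm{KL}(P\|\pi_q)=\varphi_K(P)-\sum_i\lambda_i\mathrm{KL}(P_i\|q_i).\tag{2}
$$

Hence $\max_qG_K=\max_P\varphi_K$, and we call this number $\Phi(K)$. In a matrix game, $F=\tau\Psi_K$ with $K=e^{r/\tau}$ and all $\lambda_i=\lambda$.

### 2.3 Norms of Nonnegative Tables

The substitution $x_i=q_i^{\lambda_i}$ shows that $e^{\Phi(K)}$ is the norm of the multilinear form $K$ on $\ell_{1/\lambda_1}\times\dots\times\ell_{1/\lambda_n}$. The range $\sum_i\lambda_i\le1$ is the domain of nonlinear Perron–Frobenius theory (Boyd, 1974; Friedland et al., 2013). For matrices, it corresponds to $p\to q$ norms with $p\ge q$, which have efficient algorithms (Bhaskara & Vijayaraghavan, 2011; Pirazzini & Spielman, 2026). Our positive results are entropic versions of this theory. Gautier et al. (2020) extend it to some matrices with $p<q$, under a condition on the Birkhoff contraction ratio.

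Bhaskara and Vijayaraghavan left the case $p<q$ open, even for nonnegative matrices. Barak et al. (2012) and Bhattiprolu et al. (2018) proved inapproximability for parts of this range, using matrices with entries of both signs. For nonnegative third-order tensors, exact computation of the Euclidean spectral norm is NP-hard (Nesterov, 2003; see Hillar & Lim, 2013). We know of no earlier result that excludes a constant-factor approximation for nonnegative matrices.

We use the randomized form of the following hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Gap-ETH.** There are constants $c_0>0$, $\delta\in(0,1)$ and $\Delta$ with the following property. Consider 3-CNF formulas on $M$ variables, each variable occurring at most $\Delta$ times. No bounded-error algorithm running in time $O(2^{c_0M})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\delta M$ clauses.

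ETH (Impagliazzo et al., 2001) is the same statement with one violated clause in place of $\delta M$. These bounded-occurrence forms are equivalent to the usual ones by standard sparsification and degree reduction.

## 3 Suboptimality of the Regularized Objective: A Limit on Coalition Size

For product policies, every Nash equilibrium is stationary. For the unregularized sequential policy, all agents can move together. Theorems 3.1 and 3.2 place the objective (1) between these two cases.

**Theorem 3.1.** *Let $(\pi,q)$ be a stationary point of $F$ in any MMDP, and let $I$ be a set of at most $\kappa$ agents. Let $\pi'$ be a Markov joint policy, possibly with zeros, under which each agent outside $I$ has the same marginal as under $\pi$ at every state. Then $F(\pi',q')\le F(\pi,q)$ for all $q'$, and*

$$
\mathcal J(\pi')\le\mathcal J(\pi)+\frac{\tau n\log m}{1-\gamma}.
$$

*In particular, if $(n-1)\beta\le\alpha$, every stationary point maximizes $F$ globally.*

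The bound on the coalition size cannot be raised.

**Theorem 3.2.** *Let $n>\kappa$, and let $\mathcal C\subseteq\mathcal A^n$ have pairwise Hamming distances greater than $\kappa$. Give the elements of $\mathcal C$ arbitrary payoffs, and give all other joint actions payoff $-R$. For every $\varepsilon>0$ and all sufficiently large $R$, each $\boldsymbol c\in\mathcal C$ has probability at least $1-\varepsilon$ under some local maximizer of $F$.*

If $m\ge n$ is a prime power, a Reed–Solomon code gives $m^{n-\kappa}$ local maximizers. A multi-task matrix game made of $|\mathcal S|$ copies then has $m^{(n-\kappa)|\mathcal S|}$ of them. Table 1 gives a smaller example.

Table 1: Each agent has two actions. Unanimity on the first pays $10$, unanimity on the second pays $1$, and disagreement pays $-R$, with $R$ large. We take $\alpha=0.01$ and $\beta=0.001$, the entropy weight and "MHA norm weight" reported by Ye et al., so that $\kappa=11$.

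| Agents | Behavior of the objective |
|---|---|
| $n\le11$ | Every stationary point has return above $9.9$. |
| $n\ge12$ | Some local maximizer has return below $1.1$. |

Up to the threshold, it suffices to alternate policy improvement and distillation.

**Proposition 3.1.** *Consider a matrix game with $n\lambda\le1$. Start from uniform heads $q^0$, let $\pi^t=\pi_{q^t}$, and let $q^{t+1}$ be the marginals of $\pi^t$. Then*

$$
\max F-F(\pi^t,q^t)\le\tau\log m\cdot\min\{(n\lambda)^t,\ 1/(t+1)\}.
$$

In an MMDP, the Bellman operator $V\mapsto\tau\Phi\big(e^{(r+\gamma\mathbb E V)/\tau}\big)$ is a $\gamma$-contraction. Value iteration with this inner solver therefore maximizes $F$ within $\varepsilon$ in time polynomial in the input size, $1/\varepsilon$ and $1/(1-\gamma)$. The three statements are proved in Appendix A.1.

## 4 A Gaussian Transformation for Hardness of Approximation

Local optima obstruct only local methods. To rule out all efficient methods, we transform Boolean formulas into regularized matrix games.

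### 4.1 Gaussian Transformation

The usual approach would store each variable in its own small set of actions. This is awkward here, since a policy can concentrate on one such set and ignore the others. We instead store the whole assignment in the *convention* on which the agents agree.

**Definition 4.1** (Gaussian transformation, informal). *Each agent chooses a point $x_i\in\mathbb R^k$, and the team pays a quadratic cost for disagreement. The optimal regularized policies of this game include all common translates of one Gaussian. Each coordinate of the translation $\theta$ encodes $b$ Boolean variables. We add a small periodic reward whose mean under the translate is proportional to minus the number of violated clauses. Finally, we keep only $2^{O(k)}$ random actions for each agent.*

The constant in the last exponent does not depend on $b$. The game thus distinguishes $2^{bk}$ conventions with only $2^{O(k)}$ actions. The formal construction is in Appendices A.2 to A.4.

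A policy need not be a Gaussian translate, and it might exploit the periodic reward by correlating different coordinates. The next proposition limits this. Let $\mu$ be the centered Gaussian of Appendix A.2, and let $\sigma^2$ be the variance of each coordinate of the first agent. The loss of a policy $P$ in the unperturbed game, in units of $\tau$, is

$$
D(P)=\mathrm{KL}(P\|\mu)-\sum_i\lambda_i\mathrm{KL}(P_i\|\mu_i).
$$

**Proposition 4.1** (Dimension-free stability). *There is a constant $C$, depending only on the $\lambda_i$, with the following property. Let $X=(X_1,\dots,X_n)\sim P$ have a bounded density with bounded support. Then there are a random vector $\Theta\in\mathbb R^k$ and numbers $\eta_j\ge0$ with $\sum_j\eta_j^2\le C\,D(P)$ such that, for all $\xi\in\mathbb R^k$,*

$$
\Big|e^{\sigma^2|\xi|^2/2}\,\mathbb Ee^{\mathrm i\langle\xi,X_1\rangle}-\mathbb Ee^{\mathrm i\langle\xi,\Theta\rangle}\Big|
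\le C(1+|\xi|)\,e^{2\sigma^2|\xi|^2}\sum_j|\xi_j|\eta_j .
$$

A single convention $\Theta$ therefore accounts for all local statistics of the first agent's action at once. The average error per coordinate is small even when the loss is a small constant times $k$. This yields our main theorem.

**Theorem 4.1** (Hardness beyond the threshold). *Fix $n\ge2$ and rational $\alpha,\beta>0$ with $(n-1)\beta>\alpha$, and assume Gap-ETH. For every $c$ there is $\zeta>0$ such that no randomized algorithm running in time $O(m^c)$ estimates $\max F$ within $\zeta\log m$. This holds for matrix games given as full tables, with payoffs of magnitude and bit length $O(\log m)$. Under ETH alone, the same holds with error $\zeta/\log m$.*

Since $\max r\le\max F\le\max r+\alpha n\log m$, the order $\log m$ is optimal. Finding a pair $(\pi,q)$ of the same accuracy is also hard, because its objective is easy to evaluate. Moreover, no polynomial-time transformation into a tabular single-agent MDP can preserve the regularized value within $o(\log m)$, since linear programming would then solve the transformed problem.

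### 4.2 Extension to Nonnegative Matrices and Tensors

The construction allows unequal exponents. We prove it in that generality, and Theorem 4.1 is the case $\lambda_i=\lambda$.

**Theorem 4.2.** *Fix rational $\lambda_1,\dots,\lambda_n\in(0,1)$ with $\sum_i\lambda_i>1$, and assume Gap-ETH. For every $c$ there is $\zeta>0$ such that no randomized $O(m^c)$-time algorithm approximates $e^{\Phi(K)}$ within a factor $m^\zeta$ for positive $m\times\dots\times m$ tables $K$. Under ETH alone, the same holds with the factor $e^{\zeta/\log m}$.*

Taking $(\lambda_1,\lambda_2)=(1-1/q,\,1/p)$ gives the matrix case.

**Corollary 4.1.** *Assume Gap-ETH and fix rational $1<p<q<\infty$. No polynomial-time algorithm approximates the $p\to q$ norm of positive $m\times m$ matrices within a factor $m^{o(1)}$.*

Every other pair of exponents is tractable for nonnegative matrices. The case $p\ge q$ is covered by the algorithms in Section 2.3, and there are explicit formulas when $p=1$ or $q=\infty$.

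## 5 Conclusion

The optimality guarantee of the sequential transformation tolerates the KL penalty in (1) exactly up to $\beta=\alpha/(n-1)$. Keeping the guarantee as a team grows therefore requires shrinking the penalty relative to the entropy bonus. Past the threshold, local optima return, and under Gap-ETH no efficient algorithm improves the order of the trivial estimate of the regularized value.

These are worst-case statements about the tabular objective, and the constant $\zeta$ in our reduction is very small. We have not treated the reverse direction of the divergence, and we do not know whether ETH alone excludes constant-factor approximation.

# A Appendix

## A.1 Stationary Points of the Regularized Objective

*Proof of Theorem 3.1.* Let $V$ be the regularized value function of $(\pi,q)$, and set

$$
K_s(\boldsymbol a)=\exp\big((r(s,\boldsymbol a)+\gamma\,\mathbb E[V(s')\mid s,\boldsymbol a])/\tau\big).
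$$

Write $\pi_s,q_s$ for the distributions at $s$, so that $V(s)=\tau\Psi_{K_s}(\pi_s,q_s)$. Telescoping along a trajectory of $\pi'$ gives

$$
F(\pi',q')-F(\pi,q)=\sum_sd^{\pi'}(s)\big[\tau\Psi_{K_s}(\pi'_s,q'_s)-V(s)\big],\tag{3}
$$

where $d^{\pi'}$ is the discounted occupancy.

At $(\pi',q')=(\pi,q)$ every bracket vanishes and every occupancy is positive. Differentiating (3) therefore shows that $(\pi_s,q_s)$ is stationary for $\Psi_{K_s}$. The two expressions in (2) then imply that $\pi_s=\pi_{q_s}$ and that $q_s$ consists of the marginals of $\pi_s$. In particular, $V(s)=\tau G_{K_s}(q_s)$.

Let $P=\pi'_s$. Its marginals outside $I$ agree with $q_s$, so (2) gives

$$
\Psi_{K_s}(P,q'_s)\le\varphi_{K_s}(P)=G_{K_s}(q_s)-\mathrm{KL}(P\|\pi_s)+\lambda\sum_{i\in I}\mathrm{KL}(P_i\|q_{s,i}).
$$

By data processing, each divergence in the sum is at most $\mathrm{KL}(P\|\pi_s)$. Since $\lambda|I|\le1$, every bracket in (3) is nonpositive.

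For the bound on $\mathcal J$, let $q'$ be the marginals of $\pi'$. The divergence of $\pi'_s$ from the product of its marginals and the entropy of $\pi_s$ are both at most $n\log m$. Substituting these bounds into $F(\pi',q')\le F(\pi,q)$ finishes the proof. $\square$

*Proof of Theorem 3.2.* Let $K=e^{r/\tau}$ and $Z_R=e^{G_K}$. As $R\to\infty$, the function $Z_R$ converges uniformly on the closed product of simplices to

$$
Z_\infty(q)=\sum_{\boldsymbol c'\in\mathcal C}K(\boldsymbol c')\prod_iq_i(c'_i)^\lambda .
$$

Fix $\boldsymbol c\in\mathcal C$ and let $x=\sum_i(1-q_i(c_i))$. The term for $\boldsymbol c$ is at most $K(\boldsymbol c)e^{-\lambda x}$. Every other term is $O(x^{\lambda(\kappa+1)})$, and $\lambda(\kappa+1)>1$. So for some $x_0>0$, the point mass at $\boldsymbol c$ is the unique maximizer of $Z_\infty$ on $\{x\le x_0\}$.

Maximizers $q^R$ of $Z_R$ on this compact set converge to that point mass. For large $R$ they are therefore local maximizers of $Z_R$. They have no zero coordinate, because moving mass $t$ to a zero coordinate gains order $t^\lambda$ and loses $O(t)$.

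By (2), $F(\pi,q)\le\tau G_K(q)$ with equality at $\pi=\pi_q$. Hence $(\pi_{q^R},q^R)$ is a local maximizer of $F$. Finally, $Z_R(q^R)$ and its term for $\boldsymbol c$ both tend to $K(\boldsymbol c)$, so $\pi_{q^R}(\boldsymbol c)\to1$. $\square$

*Proof of Proposition 3.1.* We adapt the classical analysis of the Blahut–Arimoto algorithm. Let $P^*$ maximize $\varphi_K$, and put $E_t=\sum_i\mathrm{KL}(P_i^*\|q_i^t)$. By (2) and data processing,

$$
0\le\Phi(K)-G_K(q^t)=\lambda E_t-\mathrm{KL}(P^*\|\pi^t)\le\lambda E_t-E_{t+1}/n .
$$

Thus $E_{t+1}\le n\lambda E_t$. Together with $\lambda E_0\le\log m$, this gives the geometric bound.

The right side is also at most $\lambda(E_t-E_{t+1})$, so the gaps sum to at most $\log m$. They are nonincreasing, because the iteration maximizes $\Psi_K$ alternately in its two arguments. This gives the second bound. $\square$

## A.2 The Gaussian Game and Its Stability

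From now on, $\lambda_i\in(0,1)$ and $\Lambda=\sum_i\lambda_i>1$. We may assume that no proper subset of the exponents has sum greater than one. Indeed, an additional agent whose action does not affect $K$ only adds the known constant $(1-\lambda_i)\log m$ to $\Phi$. Constants denoted by $C$ depend only on the $\lambda_i$.

Set

$$
\omega_i=\frac{(n-1)\lambda_i}{\Lambda-1}-1,\qquad T=\sum_i\omega_i .
$$

Each $\omega_i$ is positive. For $n=2$ this follows from $\Lambda-1<\lambda_i$. For $n\ge3$ it follows from $\Lambda-1\le\lambda_i$, which holds by minimality. Summing gives $1+T=(n-1)/(\Lambda-1)$, so $1+\omega_i=\lambda_i(1+T)$. Define

$$
\Sigma=\mathbf 1\mathbf 1^\top+\operatorname{diag}(1/\omega_i),\qquad
\sigma_i^2=\Sigma_{ii},\qquad d_i=\frac{\lambda_i}{\sigma_i^2}=\frac{\omega_i}{1+T},
$$

and write $\sigma=\sigma_1$. Matrices of size $n\times n$ act blockwise on $(\mathbb R^k)^n$.

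We have $\Sigma^{-1}=\operatorname{diag}(\omega)-\omega\omega^\top/(1+T)$. Hence $Q=\Sigma^{-1}-\operatorname{diag}(d)$ has zero row sums, and

$$
x^\top Qx=\sum_{i<j}\frac{\omega_i\omega_j}{1+T}\,|x_i-x_j|^2 .\tag{4}
$$

Let $\mu$ be the density of $N(0,\Sigma\otimes I_k)$, with marginals $\mu_i$. The Gaussian game has kernel

$$
K_0(x)=\frac{\mu(x)}{\prod_i\mu_i(x_i)^{\lambda_i}}=K_0(0)\,e^{-x^\top Qx/2},
$$

where $|\log K_0(0)|\le Ck$. By (4), $K_0$ is invariant under a common translation of all the $x_i$. Identity (2) holds for densities with differential entropies, and $\varphi_{K_0}(P)=-D(P)$.

The inequality $D\ge0$ is a form of Nelson's hypercontractivity and of the Brascamp–Lieb inequality. Step 1 below is its heat-flow proof (Bennett et al., 2008; Carlen & Cordero-Erausquin, 2009), with the remainder kept. Eldan et al. (2020) obtained dimension-free stability in terms of Gaussian mixtures for the log-Sobolev inequality. Step 3 uses the characteristic-function form of Stein's method, due to Tikhomirov.

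*Proof of Proposition 4.1.*

**Step 1: two agents compute nearly the same vector.** Let $Z\sim\mu$ be independent of $X$, and let $Y=X+\sqrt t\,Z$ have density $p_t$. Let $\mu^{(t)}$ be the density of $N(0,(1+t)\Sigma\otimes I_k)$. Define $D_t$ like $D(P)$, with $p_t$ and $\mu^{(t)}$ in place of $P$ and $\mu$.

As $t\downarrow0$, each divergence in $D_t$ tends to its initial value, by lower semicontinuity and data processing. As $t\to\infty$, each tends to zero, by convexity of KL and boundedness of $X$.

Differentiating the Gaussian convolution gives

$$
U:=\Sigma\,\nabla\log\frac{p_t}{\mu^{(t)}}(Y)=\frac{Y}{1+t}-\frac{\mathbb E[Z\mid Y]}{\sqrt t}.
$$

The corresponding vector for the $i$-th marginal is

$$
V_i=\frac{Y_i}{1+t}-\frac{\mathbb E[Z_i\mid Y_i]}{\sqrt t}=\mathbb E[U_i\mid Y_i].
$$

De Bruijn's identity states that $\frac{d}{dt}\mathrm{KL}(p_t\|\mu^{(t)})=-\frac12\mathbb E\,U^\top\Sigma^{-1}U$. For the $i$-th marginal, the derivative is $-\frac12\mathbb E|V_i|^2/\sigma_i^2$. Therefore

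$$
-2\frac{dD_t}{dt}=\mathbb E\,U^\top QU+\sum_id_i\,\mathbb E|U_i-V_i|^2\ \ge\ C^{-1}\,\mathbb E|V_1-V_2|^2 .
$$

The inequality uses (4) and $V_1-V_2=(V_1-U_1)+(U_1-U_2)+(U_2-V_2)$. The left side integrates to $2D(P)$ over $(0,\infty)$. We can thus fix $t\in[1,2]$ with

$$
\mathbb E|V_1-V_2|^2\le C\,D(P).\tag{5}
$$

**Step 2: this vector barely depends on the noise.** Given $X$, the pairs $(Y_{1j},Y_{2j})$ for $j\le k$ are independent Gaussian pairs with correlation $\rho=1/(\sigma_1\sigma_2)<1$. Gebelein's inequality, which follows from the Hermite expansion in any dimension, says that a square-integrable function of $Y_1$ and one of $Y_2$ then have correlation at most $\rho$.

If $a_1^2$ and $a_2^2$ are the conditional variances of $V_{1j}$ and $V_{2j}$, it follows that

$$
\mathbb E[(V_{1j}-V_{2j})^2\mid X]\ge a_1^2+a_2^2-2\rho a_1a_2\ge(1-\rho^2)a_1^2 .
$$

Put

$$
v=(1+t)V_1,\qquad\Theta=\mathbb E[v\mid X],\qquad\eta_j=\|v_j-\Theta_j\|_{L^2}.
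$$

Then (5) gives $\sum_j\eta_j^2\le C\,D(P)$.

**Step 3: comparing characteristic functions.** Write $y=Y_1$, $z=Z_1$ and $\ell=(1+t)/\sqrt t\le3$. By the definition of $v$,

$$
y-\Theta=(v-\Theta)-\ell\big(z-\mathbb E[z\mid y]\big)+\ell z.\tag{6}
$$

Fix $\xi$ and let $\eta=\sum_j|\xi_j|\eta_j$, so that $\|\langle\xi,v-\Theta\rangle\|_{L^2}\le\eta$. For $s\in[0,1]$, define

$$
e_s(w)=e^{\mathrm i\langle\xi,\,sy+(1-s)w\rangle},\qquad\chi(s)=\mathbb E\,e_s(\Theta).
$$

Then $\chi'(s)=\mathrm i\,\mathbb E[\langle\xi,y-\Theta\rangle e_s(\Theta)]$. We treat the three terms of (6) in turn.

1. The first term contributes at most $\eta$ in modulus.
2. The vector $z-\mathbb E[z\mid y]$ is orthogonal to $e_s(v)$, which is a function of $y$. Also $\|e_s(\Theta)-e_s(v)\|_{L^2}\le\eta$. By Cauchy–Schwarz, the second term contributes at most $\ell\sigma|\xi|\eta$.
3. Given $X$, the vector $\Theta$ is fixed and $z\sim N(0,\sigma^2I_k)$. By Gaussian integration by parts, the third term contributes exactly $-s(1+t)\sigma^2|\xi|^2\chi(s)$.

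Hence

$$
\big|\chi'(s)+s(1+t)\sigma^2|\xi|^2\chi(s)\big|\le(1+3\sigma|\xi|)\,\eta .
$$

Multiply by $e^{s^2(1+t)\sigma^2|\xi|^2/2}$, which is at most $e^{2\sigma^2|\xi|^2}$, and integrate over $[0,1]$. The proposition follows, because $\chi(0)=\mathbb Ee^{\mathrm i\langle\xi,\Theta\rangle}$ and $\chi(1)=e^{-t\sigma^2|\xi|^2/2}\,\mathbb Ee^{\mathrm i\langle\xi,X_1\rangle}$. $\square$

## A.3 Encoding a Formula

Take a formula on $M$ variables, each occurring at most $\Delta$ times. Fix an integer $b$, and let $L=2^b$ and $k=\lceil M/b\rceil$. Split the variables into $k$ blocks of size $b$, padding the last block with unused variables. Identify the assignments of a block with $\{0,\dots,L-1\}$.

The Fejér weights

$$
f_a(w)=\frac1{L^2}\Big|\sum_{l=0}^{L-1}e^{\mathrm il(w-2\pi a/L)}\Big|^2,\qquad 0\le a<L,
$$

are nonnegative, sum to one, and satisfy $f_a(2\pi a/L)=1$. Each $\theta\in\mathbb R^k$ thus defines a random assignment, in which block $j$ independently takes the value $a$ with probability $f_a(\theta_j)$. Let $-g(\theta)$ be the expected number of violated clauses. Then $-\max g$ is the least number of clauses violated by an assignment, and the maximum is attained in $[0,2\pi]^k$.

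Each clause contributes to $g$ a trigonometric polynomial in at most three coordinates. This polynomial has degree less than $L$ in each coordinate, and its coefficients have modulus at most one. Write $g(\theta)=\sum_\xi\hat g(\xi)e^{\mathrm i\langle\xi,\theta\rangle}$, and define the real function

$$
h(x)=\sum_\xi\hat g(\xi)\,e^{\sigma^2|\xi|^2/2}\,e^{\mathrm i\langle\xi,x\rangle}.
$$

It satisfies $\mathbb E\,h(\theta+Z_1)=g(\theta)$.

Apply Proposition 4.1 to each Fourier term of each clause. Every coordinate belongs to at most $b\Delta$ clauses. So $|\mathbb E h(X_1)-\mathbb E g(\Theta)|$ is at most a constant, independent of $k$, times $\sum_j\eta_j\le\sqrt{CkD(P)}$. Hence there is $B\ge1$, depending only on $b$, $\Delta$ and the $\lambda_i$, such that

$$
|h|\le Bk,\qquad|\nabla h|\le Bk,\qquad\mathbb E_Ph(X_1)\le\max g+B\sqrt{kD(P)}\tag{7}
$$

for every $P$ as in the proposition.

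Given $u\in(0,k]$, set

$$
\varepsilon=\frac{u}{B^2k},\qquad\nu=\varepsilon u,\qquad K_\varepsilon(x)=K_0(x)\,e^{\varepsilon h(x_1)} .
$$

Note that $\varepsilon|h|\le k$ and $\varepsilon|\nabla h|\le k$.

By the Gaussian tail bound, there is a constant $R_0$, depending only on the $\lambda_i$, with the following property. For every $\theta\in[0,2\pi]^k$, all the points $\theta+Z_i$ lie in the ball of radius $R_0\sqrt k$ with probability at least $1-e^{-2k}$. Let $\Omega$ be the union of the unit lattice cubes that meet this ball, and define

$$
\Phi_\Omega=\log\sup_q\int_{\Omega^n}K_\varepsilon(x)\prod_iq_i(x_i)^{\lambda_i}\,dx,
$$

where the $q_i$ range over bounded probability densities on $\Omega$.

**Lemma A.1.** *If the formula is satisfiable, then $\Phi_\Omega\ge\log(1-e^{-k})$. If every assignment violates at least $u$ clauses, then $\Phi_\Omega\le-3\nu/4$.*

*Proof.* In the first case, choose $\theta\in[0,2\pi]^k$ with $g(\theta)=0$, and let $q_i=\mu_i(\cdot-\theta)$. By translation invariance, $K_0\prod_iq_i^{\lambda_i}$ is the density of $(\theta+Z_1,\dots,\theta+Z_n)$. The integral over $\Omega^n$ is therefore at least

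$$
\mathbb E\,e^{\varepsilon h(\theta+Z_1)}-e^{k}e^{-2k}\ge1-e^{-k},
$$

by Jensen's inequality. Normalizing the restrictions of the $q_i$ to $\Omega$ only increases it.

In the second case, take any admissible $q$, and let $P$ be proportional to the integrand. By (2) and (7), the logarithm of the integral is at most

$$
-D(P)+\varepsilon\,\mathbb E_Ph(X_1)\le-D(P)-\varepsilon u+\varepsilon B\sqrt{kD(P)}\le-\varepsilon u+\frac{\varepsilon^2B^2k}{4}=-\frac{3\nu}4.\qquad\square
$$

## A.4 The Complexity of the Transformed Game

It remains to pass to $2^{O(k)}$ actions, with an exponent that does not depend on $b$. For a table on $A_1\times\dots\times A_n$, let

$$
\|K\|=\sup\Big\{\mathbb E\Big[K\prod_if_i^{\lambda_i}\Big]:\ f_i:A_i\to[0,\infty),\ \mathbb Ef_i=1\Big\},
$$

where all expectations are uniform. Then $\Phi(K)=\log\|K\|+\sum_i(1-\lambda_i)\log|A_i|$.

**Lemma A.2.** *Let $0\le K\le1$, and put $N=\prod_{i>1}|A_i|$ and $w=1/(1-\lambda_1)$. Form $K'$ by replacing $A_1$ with a list of $m$ independent uniform samples from it. Then*

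$$
\mathbb E\,\big|\|K'\|-\|K\|\big|^{w}\le4w\sqrt{2\log(2N)/m}.
$$

*Proof.* Let $\mathcal G$ be the set of functions

$$
\psi(a_1)=\mathbb E_{a_2,\dots,a_n}\Big[K(\boldsymbol a)\prod_{i>1}f_i(a_i)^{\lambda_i}\Big]
$$

obtained from admissible $f_2,\dots,f_n$. By Hölder duality, $\|K\|^w=\sup_{\psi\in\mathcal G}\mathbb E\psi^w$. Likewise, $\|K'\|^w$ is the supremum of the sample means of $\psi^w$ over the same class.

Since $\mathbb Ef_i^{\lambda_i}\le1$, the class $\mathcal G$ lies in the convex hull of zero and the $N$ functions $K(\cdot,a_2,\dots,a_n)$. Let $a^{(1)},\dots,a^{(m)}$ be the samples and $\epsilon_1,\dots,\epsilon_m$ independent random signs. The sub-Gaussian maximal inequality gives

$$
\mathbb E\sup_{\psi\in\mathcal G}\Big|\frac1m\sum_j\epsilon_j\psi(a^{(j)})\Big|\le\sqrt{2\log(2N)/m}.
$$

The map $t\mapsto t^w$ is $w$-Lipschitz on $[0,1]$ and vanishes at zero. By the Ledoux–Talagrand contraction principle, replacing $\psi$ by $\psi^w$ multiplies this bound by at most $2w$. By symmetrization, the expected uniform deviation of the sample means of $\psi^w$ is at most twice the result (see Boucheron et al., 2013, for these three tools). Finally, $|x-y|^w\le|x^w-y^w|$ for $x,y\ge0$. $\square$

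*Proof of Theorems 4.1 and 4.2.* Use the construction above with $u=\delta k$ for Gap-ETH and $u=1$ for ETH. The gap is then $\nu=\delta^2k/B^2$ or $\nu=1/(B^2k)$, respectively. We keep $b$ fixed and let $k\to\infty$, so errors of size $2^{-\Omega(k)}$ are negligible in both cases.

**Bounds independent of $b$.** The set $\Omega$ lies in the ball of radius $(R_0+1)\sqrt k$. Its volume therefore satisfies $1\le|\Omega|\le e^{Ck}$, and its unit cubes can be listed in time $e^{O(k)}$. On $\Omega^n$, both $|\log K_\varepsilon|$ and $|\nabla\log K_\varepsilon|$ are at most $Ck$. None of these constants depends on $b$.

**A fine grid.** Divide $\Omega$ into cells of side $2^{-k}$, and let $K^{\mathrm{grid}}$ be the table of values of $K_\varepsilon$ at the cell centers. Making the kernel constant on cells changes its logarithm by $2^{-\Omega(k)}$. For such a kernel, averaging each $q_i$ over cells does not decrease the integral, by concavity. Hence

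$$
\big|\log\big(|\Omega|^{n-\Lambda}\|K^{\mathrm{grid}}\|\big)-\Phi_\Omega\big|\le2^{-\Omega(k)} .
$$

This table has $2^{O(k^2)}$ actions per agent. We never write it down. We only sample its actions, by choosing a uniform unit cube and then a uniform cell in it.

**Sampling.** The table $e^{-Ck}K^{\mathrm{grid}}$ has entries in $[e^{-2Ck},1]$, so its norm is at least $e^{-2Ck}$. Apply Lemma A.2 to each agent in turn, with $m=2^{C_1k}$ samples. In every application, $\log N=O(k^2)$.

Choose the integer $C_1$ large in terms of the $\lambda_i$. By Markov's inequality, with probability $1-o(1)$ the total change in norm is at most $e^{-(2C+1)k}$. The logarithm of the norm then changes by $O(e^{-k})$.

Let $\widehat K$ be the sampled subtable of $K^{\mathrm{grid}}$, multiplied by $(|\Omega|/m)^{n-\Lambda}$. With probability $1-o(1)$,

$$
|\Phi(\widehat K)-\Phi_\Omega|\le2^{-\Omega(k)} .
$$

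The payoffs $r=\tau\log\widehat K$ have magnitude $O(\log m)$. Rounding either the payoffs or the entries of $\widehat K$ to $O(\log m)$ bits adds an error of $2^{-\Omega(k)}$. Since $h$ has $O(k)$ Fourier terms, the table can be built in time $m^n\operatorname{poly}(k)$, after enlarging $C_1$ if necessary to cover the listing of cubes.

**Deciding the formula.** By Lemma A.1, with probability $1-o(1)$ we have $\Phi(\widehat K)\ge-\nu/8$ for a satisfiable formula, and $\Phi(\widehat K)\le-5\nu/8$ if every assignment violates at least $u$ clauses. An estimate with error less than $\nu/4$ separates the two cases. Since $k\le M$, this decides the promise problem in the relevant hypothesis.

Suppose that such an estimate takes time $O(m^c)$. The whole procedure, including a constant number of repetitions, then runs in time

$$
2^{C_1\max(c,n)\lceil M/b\rceil}\operatorname{poly}(M),
$$

where $n$ now includes any agents set aside in Appendix A.2. Because $C_1$ does not depend on $b$, we can fix $b>2C_1\max(c,n)/c_0$. The running time becomes $O(2^{c_0M})$, contradicting the hypothesis.

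Finally, $\log m$ is proportional to $k$. For a sufficiently small $\zeta>0$, the tolerance $\nu/4$ exceeds $\zeta\log m$ in the Gap-ETH case and $\zeta/\log m$ in the ETH case. This proves Theorem 4.2. Theorem 4.1 follows from $\max F=\tau\Phi(\widehat K)$. $\square$
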